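# COMPACTNESS OF EPI/HYPO-CONVERGENCE BEYOND SEPARABLE METRIC SPACES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Attouch and Wets proved that every sequence of saddle functions on a product $X\times Y$ of separable metrizable spaces has an epi/hypo-convergent subsequence. We show that if $Y$ has a base continuously indexed by a separable metric space, the conclusion holds exactly when every sequence of functions on $X$ has an epi-convergent subsequence. Neither space need be metrizable. For two metrizable spaces, the conclusion holds exactly when both densities are below the splitting number. For any two infinite-dimensional Banach spaces with their weak topologies it fails, even for finite convex-concave functions. All limits are defined through neighborhoods.

**1. Introduction.** This paper extends the compactness theorem of Attouch and Wets [**1**, Theorem 6.1], according to which any sequence of functions $F_\nu\colon X\times Y\to\bar R$, with $X$ and $Y$ separable and metrizable, has an epi/hypo-convergent subsequence. We call a pair of topological spaces with this property *epi/hypo-compact*. We call a single space *epi-compact* if every sequence of extended-real valued functions on it has an epi-convergent subsequence.

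The theorem supplies a limit problem when no candidate for the limit is known. Its hypotheses, however, exclude weak topologies in infinite dimensions and spaces of distributions, where solutions and multipliers often converge. In one variable this is no obstacle, since all hereditarily Lindelöf spaces are epi-compact. In two variables, epi-compactness of both factors is necessary, but we shall see that it is not sufficient.

After the definitions of §2, we consider in §3 spaces with a base continuously indexed by a separable metric space. They include the quotients of separable metric spaces, the duals of separable Banach spaces with the bounded weak* topology, and the spaces $\mathcal D(\Omega)$ and $\mathcal D'(\Omega)$. The main result, in §4, is that *for such a space $Y$ and an arbitrary topological space $X$, the pair $(X,Y)$ is epi/hypo-compact if and only if $X$ is epi-compact*. Nothing is assumed about the functions, and an epi/hypo-limit is given by a formula.

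In §5 a different argument gives compactness when $X$ is hereditarily Lindelöf and $Y$ is sequential with a countable network. We also settle the metrizable case. Two metrizable spaces form an epi/hypo-compact pair exactly when their densities are below the splitting number $\mathfrak s$. A metrizable space does so with every epi-compact partner exactly when its density is below the distributivity number $\mathfrak h$. In §6 we show that compactness fails for any two infinite-dimensional Banach spaces with weak or weak* topologies, so the hypothesis on $Y$ cannot be reduced to epi-compactness. We do not characterize all epi/hypo-compact pairs of topological spaces.

The theory of [**1**] was continued in [**2**] and, for convex-concave functions, in [**3**]. The extension of the compactness theorem to two spaces with countable bases needs only the classical diagonal argument, and we regard it as known. For the univariate version, and for weak topologies under equi-coercivity, see [**7**, Chapter 8]. The closest work beyond countable bases that we know of is de la Vega's [**12**], which concerns one variable. Extending work of Sierpiński and Booth, he shows that Kuratowski convergence of sets is sequentially compact in hereditarily Lindelöf spaces, and in a metrizable space exactly when the density is below $\mathfrak s$. Our use of towers and splitting families in §5 is modelled on his. Continuously indexed bases were studied in computable analysis by de Brecht, Schröder and Selivanov [**6**], and our definition is a variant of theirs. The roles of $\mathfrak h$ and $\mathfrak s$ in diagonal arguments are known; see [**5**, **8**].

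**2. Limit functions.** Spaces are nonempty, no separation axiom is assumed, and vector spaces are real. We write $\mathcal N(x)$ for the family of open neighborhoods of $x$. The letters $A,B$ denote infinite subsets of $\mathbb N=\{1,2,\dots\}$, and $B\subset^*A$ ($B$ is *almost contained* in $A$) means that $B\setminus A$ is finite.

Given sets $K_\nu\subset X$, a point belongs to $\operatorname{Ls}_AK_\nu$ if each of its neighborhoods meets $K_\nu$ for infinitely many $\nu\in A$. It belongs to $\operatorname{Li}_AK_\nu$ if each does so for all large $\nu\in A$. For $f_\nu\colon X\to\bar R$ put

$$
\begin{aligned}
\operatorname{li}^Af_\nu(x)&=\sup_{U\in\mathcal N(x)}\liminf_{\nu\in A}\inf_Uf_\nu,\\
\operatorname{ls}^Af_\nu(x)&=\sup_{U\in\mathcal N(x)}\limsup_{\nu\in A}\inf_Uf_\nu .
\end{aligned}\tag{2.1}
$$

The sequence *epi-converges along $A$* when these two functions agree.

A *saddle function* is any function $X\times Y\to\bar R$. To a sequence $F_\nu$ of them we associate three of the limit functions of [**1**, §4]:

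$$l_e^A(x,y)=\sup_{U\in\mathcal N(x)}\ \inf_{V\in\mathcal N(y)}\ \limsup_{\nu\in A}\ \sup_{v\in V}\inf_{u\in U}F_\nu(u,v),\tag{2.2}$$

$$l_h^A(x,y)=\inf_{V\in\mathcal N(y)}\ \sup_{U\in\mathcal N(x)}\ \liminf_{\nu\in A}\ \inf_{u\in U}\sup_{v\in V}F_\nu(u,v),\tag{2.3}$$

$$l_2^A(x,y)=\sup_{U\in\mathcal N(x)}\ \inf_{V\in\mathcal N(y)}\ \limsup_{\nu\in A}\ \inf_{u\in U}\sup_{v\in V}F_\nu(u,v).\tag{2.4}$$

Always $l_e^A\le l_2^A$. The sequence *epi/hypo-converges along $A$* to $F$ if $l_e^A\le F\le l_h^A$. For metrizable spaces there is an equivalent definition by sequences of points [**1**, Theorem 4.10]. We use only the one just given.

2.5 PROPOSITION. (i) *If $(X,Y)$ is epi/hypo-compact, then so is $(Y,X)$, and both spaces are epi-compact.*

(ii) *Every hereditarily Lindelöf space is epi-compact.*

PROOF. Exchanging the variables and changing the sign of $F_\nu$ turns $(l_e^A,l_h^A)$ into $(-l_h^A,-l_e^A)$. If $F_\nu(x,y)=f_\nu(x)$, then $l_e^A=\operatorname{ls}^Af_\nu$ and $l_h^A=\operatorname{li}^Af_\nu$. This gives (i).

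In a hereditarily Lindelöf space, every sequence of sets has a subsequence for which $\operatorname{Li}=\operatorname{Ls}$ [**12**, Theorem 4.1]. By diagonalization choose $A$ so that this holds for the sets $\{f_\nu<r\}$, for every rational $r$. If $\operatorname{li}^Af_\nu(x)<r$, then $x\in\operatorname{Ls}_A\{f_\nu<r\}=\operatorname{Li}_A\{f_\nu<r\}$, whence $\operatorname{ls}^Af_\nu(x)\le r$. □

A *network* is a family of sets, not necessarily open, such that every open set is a union of members of the family. Continuous images of separable metric spaces have countable networks, and spaces with countable networks are hereditarily Lindelöf. Thus (ii) applies to the weak topology of a separable Banach space and to the weak* and bounded weak* topologies of its dual.

The variational property [**1**, Theorem 3.10] does not depend on metrizability. We recall the argument.

2.6 PROPOSITION. *Suppose $F_\nu$ epi/hypo-converges to $F$ along $A$, and $(x_\nu,y_\nu)$ is a saddle point of $F_\nu$ for $\nu\in A$. Then every cluster point $(\bar x,\bar y)$ of these points is a saddle point of $F$.*

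PROOF. Put $c_\nu=\sup_YF_\nu(x_\nu,\cdot)=\inf_XF_\nu(\cdot,y_\nu)$. Take a free ultrafilter containing $A$ along which $(x_\nu,y_\nu)\to(\bar x,\bar y)$, and let $c\in\bar R$ be the limit of $c_\nu$ along it. Taking $V=Y$ in (2.3) and $U=X$ in (2.2) gives
$$F(\bar x,y)\le l_h^A(\bar x,y)\le c\le l_e^A(x,\bar y)\le F(x,\bar y)$$
for all $x$ and $y$. □

We need three cardinals. The *tower number* $\mathfrak t$ is the least length of a $\subset^*$-decreasing transfinite sequence of infinite subsets of $\mathbb N$ with no infinite set almost contained in all its terms. A family of infinite subsets of $\mathbb N$ is *dense open* if every $A$ contains a member, and every $B$ almost contained in a member is a member. The *distributivity number* $\mathfrak h$ is the least number of dense open families with empty intersection. A set $S$ *splits* $A$ if $A\cap S$ and $A\setminus S$ are infinite. The *splitting number* $\mathfrak s$ is the least size of a family such that every $A$ is split by some member.

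One has $\aleph_1\le\mathfrak t\le\mathfrak h\le\mathfrak s\le2^{\aleph_0}$. The cardinals $\mathfrak t$ and $\mathfrak h$ are regular, and $\mathfrak s$ has uncountable cofinality. The three coincide under the continuum hypothesis or Martin's axiom. See [**5**] for these facts.

**3. Indexed bases.** A *continuously indexed base* of $Y$ is a base of open sets $\{V_p,\ p\in P\}$, where $P$ is a metrizable space, with the following property:

(3.1) if $p_\nu\to p$ and $y\in V_p$, then some neighborhood of $y$ is contained in $V_{p_\nu}$ for all large $\nu$.

Let $\iota(Y)$ be the least infinite cardinal $\kappa$ for which $P$ can be chosen with a base of at most $\kappa$ sets. Thus $\iota(Y)=\aleph_0$ means that $P$ can be chosen separable. Any base satisfies (3.1) when indexed by a discrete space, so $\iota(Y)$ is at most the weight of $Y$ (weights and densities are taken to be infinite). It can be smaller.

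3.2 PROPOSITION. *We have $\iota(Y)=\aleph_0$ in each of the following cases.*

(i) *$Y$ is a quotient of a space with a countable base.*

(ii) *$Y$ is the locally convex inductive limit of an increasing sequence of separable metrizable locally convex spaces $E_n$.*

(iii) *$Y$ has the initial topology for a sequence of maps $\pi_n\colon Y\to Y_n$, where $\iota(Y_n)=\aleph_0$. This covers subspaces and countable products.*

PROOF. (i) Let $q\colon Z\to Y$ be a quotient map and $Z_1,Z_2,\dots$ a base of $Z$. For $p\in\mathbb N^{\mathbb N}$ put $O_p=\bigcup_iZ_{p(i)}$. Let $P$ be the subspace of those $p$ for which $O_p=q^{-1}(q(O_p))$. The sets $V_p=q(O_p)$, $p\in P$, are open and include all nonempty open subsets of $Y$.

Suppose $p_\nu\to p$ in $P$, and put $W_n=V_p\cap\bigcap_{\nu\ge n}V_{p_\nu}$. A point $z\in O_p$ lies in some $Z_{p(i)}$, and there is $m$ with $p_\nu(i)=p(i)$ for $\nu\ge m$. Hence $q(z)\in W_m$, so the $W_n$ cover $V_p$. Moreover, if $q(z)\in W_n$, then
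$$Z_{p(i)}\cap\bigcap_{n\le\nu<m}O_{p_\nu}$$
is a neighborhood of $z$ inside $q^{-1}(W_n)$. Since $q$ is a quotient map, each $W_n$ is open. This proves (3.1).

(ii) Let $B_{n,1}\supset B_{n,2}\supset\cdots$ be a base of open absolutely convex neighborhoods of $0$ in $E_n$. For $\alpha\in\mathbb N^{\mathbb N}$ put
$$S_\alpha=\bigcup_{N}\big(B_{1,\alpha(1)}+\dots+B_{N,\alpha(N)}\big).$$
These sets form the usual base of neighborhoods of $0$ in $Y$. Indeed, each is absolutely convex and contains a neighborhood of $0$ in every $E_n$. Conversely, an absolutely convex neighborhood $W$ of $0$ contains $S_\alpha$ once $B_{n,\alpha(n)}\subset2^{-n}W$ for all $n$.

Take a countable dense set $D\subset Y$. Put $P=D\times\mathbb N^{\mathbb N}$, with $D$ discrete, and $V_{d,\alpha}=d+S_\alpha$. Suppose $\alpha_\nu\to\alpha$ and $y=d+b_1+\dots+b_N$ with $b_n\in B_{n,\alpha(n)}$. For $n\le N$ choose $\beta(n)$ with $b_n+B_{n,\beta(n)}\subset B_{n,\alpha(n)}$. For $n>N$ let $\beta(n)=\max_\nu\alpha_\nu(n)$, which is finite. Then $y+S_\beta\subset V_{d,\alpha_\nu}$ as soon as $\alpha_\nu$ agrees with $\alpha$ on $\{1,\dots,N\}$. This proves (3.1), and constant sequences show that the $V_{d,\alpha}$ are open. They form a base, because $y\in V_{d,\alpha}\subset y+2S_\alpha$ whenever $d\in D\cap(y+S_\alpha)$.

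(iii) Let $\{V^n_p,\ p\in P_n\}$ be a continuously indexed base of $Y_n$, with $P_n$ separable. The sets $\bigcap_{i\le n}\pi_i^{-1}(V^i_{p_i})$ form a base of $Y$, indexed by the topological sum of the spaces $P_1\times\dots\times P_n$. Property (3.1) follows by intersecting finitely many neighborhoods. □

3.3 EXAMPLE. Let $E$ be a separable Fréchet space, and give $E'$ the topology of uniform convergence on compact sets. By the Banach–Dieudonné theorem [**9**, IV.6.3], this is the finest topology that agrees with the weak* topology on equicontinuous sets. So $E'$ is a quotient of a countable sum of compact metrizable spaces, namely the polars of a countable base at $0$. By (i), $\iota(E')=\aleph_0$. This covers the bounded weak* topology on the dual of a separable Banach space, and the strong topology of $\mathcal S'(R^n)$.

For $\Omega\subset R^n$ open, (ii) applies to $\mathcal D(\Omega)=\bigcup_j\mathcal D_{K_j}$, where the $K_j$ form a compact exhaustion of $\Omega$. The bounded subsets of $\mathcal D(\Omega)$ are the relatively compact subsets of the $\mathcal D_{K_j}$. Hence the strong topology of $\mathcal D'(\Omega)$ is initial for the restriction maps into the duals of the $\mathcal D_{K_j}$, and (iii) applies to it.

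An indexed base reduces epi/hypo-convergence to epi-convergence on $X$ alone. Fix a continuously indexed base $\{V_p,\ p\in P\}$ of $Y$ and a base $\mathcal G$ of nonempty open subsets of $P$. For $G\in\mathcal G$ define

$$f_\nu^G(u)=\inf_{p\in G}\ \sup_{v\in V_p}F_\nu(u,v).\tag{3.4}$$

The point of the infimum is that we obtain one sequence for each member of $\mathcal G$, however many sets $V_p$ there are.

3.5 THEOREM. *Let $X$ be any topological space. Suppose that for every $G\in\mathcal G$ the sequence $f_\nu^G$ epi-converges along $A$, to $f^G$. Put*

$$F(x,y)=\inf_{\{p\,:\,y\in V_p\}}\ \sup_{\{G\in\mathcal G\,:\,p\in G\}}f^G(x).\tag{3.6}$$

*Then $l_e^A\le l_2^A\le F\le l_h^A$. In particular, $F_\nu$ epi/hypo-converges to $F$ along $A$.*

PROOF. If $p\in G$, then (3.4) gives
$$f^G(x)\le\sup_{U\in\mathcal N(x)}\liminf_{\nu\in A}\inf_{u\in U}\sup_{v\in V_p}F_\nu(u,v).$$
Take the supremum over $G\ni p$, and then the infimum over those $p$ with $y\in V_p$. Since the $V_p$ form a base, we get $F\le l_h^A$.

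Next let $F(x,y)<b\in R$. There is $p$ with $y\in V_p$ such that $f^G(x)<b$ for all $G\ni p$. Fix a metric on $P$, and choose $G_k\in\mathcal G$ containing $p$ and contained in the ball of radius $1/k$ about $p$. Let $U\in\mathcal N(x)$. Since $f^{G_k}=\operatorname{ls}^Af_\nu^{G_k}$, there are $n_1<n_2<\cdots$ such that
$$\inf_Uf_\nu^{G_k}<b\qquad\text{for all }\nu\in A,\ \nu\ge n_k.$$
For $\nu\in A$ with $n_k\le\nu<n_{k+1}$, choose $u_\nu\in U$ and $p_\nu\in G_k$ such that
$$\sup_{v\in V_{p_\nu}}F_\nu(u_\nu,v)<b.$$
Then $p_\nu\to p$ along $A$. By (3.1), a single $V\in\mathcal N(y)$ lies in $V_{p_\nu}$ for all large $\nu\in A$. Therefore
$$\limsup_{\nu\in A}\inf_{u\in U}\sup_{v\in V}F_\nu(u,v)\le b.$$
As $U$ was arbitrary, $l_2^A(x,y)\le b$. Hence $l_2^A\le F$. □

**4. The compactness theorem.** Since $\mathfrak h$ is uncountable, the first part of the following theorem applies to every space $Y$ in 3.2 and 3.3.

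4.1 THEOREM. *Let $X$ and $Y$ be topological spaces.*

(i) *Suppose $\iota(Y)=\aleph_0$, or more generally $\iota(Y)<\mathfrak h$. Then $(X,Y)$ is epi/hypo-compact if and only if $X$ is epi-compact.*

(ii) *Suppose $\iota(X)<\mathfrak s$ and $\iota(Y)<\mathfrak s$. Then $(X,Y)$ is epi/hypo-compact.*

*Whenever* (i) *or* (ii) *gives compactness, the subsequence can be chosen so that $l_2^A\le F\le l_h^A$, with $F$ given by* (3.6).

PROOF. Necessity in (i) is Proposition 2.5. Let $F_\nu$ be given, and choose the indexed base of $Y$ so that $|\mathcal G|\le\iota(Y)$. By Theorem 3.5, it suffices to find one set $A$ along which all the sequences $f_\nu^G$ epi-converge.

In case (i) there are fewer than $\mathfrak h$ such sequences and $X$ is epi-compact. Lemma A.1(i) of the Appendix provides $A$. For countable $\mathcal G$ this is the ordinary diagonal procedure.

In case (ii) take a continuously indexed base $\{U_q,\ q\in Q\}$ of $X$, and a base $\mathcal H$ of nonempty open subsets of $Q$ with $|\mathcal H|<\mathfrak s$. Put
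$$a_\nu^{G,H}=\sup_{q\in H}\ \inf_{u\in U_q}f_\nu^G(u),\qquad G\in\mathcal G,\ H\in\mathcal H.$$
These are fewer than $\mathfrak s$ sequences in $\bar R$. By Lemma A.1(ii) they converge along a common $A$.

Fix $G$, and regard $-f_\nu^G$ as a saddle function on the product of a one-point space with $X$. The associated functions (3.4) are the constants $-a_\nu^{G,H}$, so Theorem 3.5 applies. The limits (2.2) and (2.3) of this sequence are $-\operatorname{li}^Af_\nu^G$ and $-\operatorname{ls}^Af_\nu^G$, respectively. We conclude that $\operatorname{ls}^Af_\nu^G\le\operatorname{li}^Af_\nu^G$, as required. □

Combining this with 2.5, 3.2 and 3.3 gives the following.

4.2 COROLLARY. *Suppose $X$ is hereditarily Lindelöf, for instance a separable Banach space with its weak topology. Suppose $Y$ is a quotient of a separable metrizable space, or $\mathcal D(\Omega)$, or $\mathcal D'(\Omega)$ with its strong topology, or a subspace of a countable product of such spaces. Then every sequence of saddle functions on $X\times Y$ has an epi/hypo-convergent subsequence.*

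**5. Sequential spaces. Necessary conditions.** A *cross* in $X\times Y$ is a quadruple $(x,y,U,V)$ with $U\in\mathcal N(x)$ and $V\in\mathcal N(y)$. Its horizontal arm is $U\times\{y\}$ and its vertical arm is $\{x\}\times V$. In a family of crosses $(x_\alpha,y_\alpha,U_\alpha,V_\alpha)$, the horizontal arm with index $\alpha$ misses the vertical arm with index $\beta$ exactly when

$$x_\beta\notin U_\alpha\quad\text{or}\quad y_\alpha\notin V_\beta.\tag{5.1}$$

We relate compactness to the absence of large families satisfying (5.1). Recall that a space is *sequential* if its sequentially closed sets are closed.

5.2 LEMMA. *Suppose $Y$ is sequential and an open set $V$ meets $\operatorname{Ls}_AK_\nu$. Then $V$ meets $\operatorname{Li}_BK_\nu$ for some $B\subset A$.*

PROOF. Take $y\in V\cap\operatorname{Ls}_AK_\nu$. If $y\in\operatorname{cl}K_\nu$ for infinitely many $\nu\in A$, let $B$ consist of these indices. Otherwise discard finitely many indices so that $y$ lies outside
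$$C=(Y\setminus V)\cup\bigcup_{\nu\in A}\operatorname{cl}K_\nu .$$
As $y\in\operatorname{cl}C$, the set $C$ is not closed. So some sequence in $C$ converges to a point $y'\notin C$. Then $y'\in V$, the sequence is eventually in $V$, and it visits each $\operatorname{cl}K_\nu$ only finitely often. It thus has a subsequence $y_k\in\operatorname{cl}K_{\nu_k}$ with $\nu_1<\nu_2<\cdots$ in $A$. For $B=\{\nu_k\}$ we get $y'\in\operatorname{Li}_BK_\nu$. □

5.3 THEOREM. (i) *If there are crosses indexed by $\alpha<\mathfrak s$ that satisfy* (5.1) *for all $\alpha\ne\beta$, then $(X,Y)$ is not epi/hypo-compact.*

(ii) *If $Y$ is sequential and $(X,Y)$ is not epi/hypo-compact, then there are crosses indexed by $\alpha<\mathfrak t$ that satisfy* (5.1) *for all $\alpha<\beta$.*

PROOF. (i) Choose sets $S_\alpha$, $\alpha<\mathfrak s$, such that every $A$ is split by one of them. Let $F_\nu$ be $1$ on the union of the arms $U_\alpha\times\{y_\alpha\}$ with $\nu\in S_\alpha$, and $0$ elsewhere. If $\nu\notin S_\alpha$, then $F_\nu$ vanishes on $\{x_\alpha\}\times V_\alpha$, by (5.1). Hence, when $S_\alpha$ splits $A$, we have $l_e^A(x_\alpha,y_\alpha)=1$ and $l_h^A(x_\alpha,y_\alpha)=0$.

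(ii) Let $F_\nu$ have no epi/hypo-convergent subsequence. We construct crosses together with a $\subset^*$-decreasing sequence $A_\alpha$, $\alpha<\mathfrak t$. Put $A_0=\mathbb N$. At a limit ordinal below $\mathfrak t$, take an infinite set almost contained in all the earlier ones.

Given $A_\alpha$, choose a point $(x_\alpha,y)$ and a rational $b_\alpha$ with
$$l_h^{A_\alpha}(x_\alpha,y)<b_\alpha<l_e^{A_\alpha}(x_\alpha,y).$$
By (2.2) and (2.3), there are $U_\alpha\in\mathcal N(x_\alpha)$ and $V_\alpha\in\mathcal N(y)$ such that the sets
$$C_\nu^\alpha=\Big\{u:\sup_{V_\alpha}F_\nu(u,\cdot)<b_\alpha\Big\},\qquad D_\nu^\alpha=\Big\{v:\inf_{U_\alpha}F_\nu(\cdot,v)>b_\alpha\Big\}$$
satisfy $x_\alpha\in\operatorname{Ls}_{A_\alpha}C_\nu^\alpha$ and $y\in\operatorname{Ls}_{A_\alpha}D_\nu^\alpha$. Lemma 5.2 gives $A_{\alpha+1}\subset A_\alpha$ and a point $y_\alpha\in V_\alpha\cap\operatorname{Li}_{A_{\alpha+1}}D_\nu^\alpha$. This completes the construction.

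Since $\mathfrak t$ is regular and uncountable, $\mathfrak t$ of the numbers $b_\alpha$ have a common value $b$. Let $\alpha<\beta$ be two such indices, and suppose (5.1) fails. As $x_\beta\in U_\alpha$, the set $U_\alpha$ meets $C_\nu^\beta$ for infinitely many $\nu\in A_\beta$. As $y_\alpha\in V_\beta$ and $A_\beta\subset^*A_{\alpha+1}$, the set $V_\beta$ meets $D_\nu^\alpha$ for all large $\nu\in A_\beta$. So for some $\nu$ there are $u\in U_\alpha\cap C_\nu^\beta$ and $v\in V_\beta\cap D_\nu^\alpha$. Then $b<F_\nu(u,v)<b$, which is absurd. The crosses with $b_\alpha=b$ are therefore as required. □

5.4 COROLLARY. *Suppose $Y$ is sequential. Then $(X,Y)$ is epi/hypo-compact in each of the following cases:*

(i) *$X$ is hereditarily Lindelöf and $Y$ has a countable network;*

(ii) *$X$ has a countable network and $Y$ is hereditarily separable.*

PROOF. Otherwise take the first $\omega_1$ crosses from Theorem 5.3(ii). In case (i), there are a member $M$ of the network and an uncountable $I\subset\omega_1$ with $y_\alpha\in M\subset V_\alpha$ for all $\alpha\in I$. By (5.1), $x_\beta\notin U_\alpha$ for $\alpha<\beta$ in $I$. So the cover $\{U_\alpha,\ \alpha\in I\}$ of $\{x_\alpha,\ \alpha\in I\}$ has no countable subcover.

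In case (ii), the network of $X$ likewise gives an uncountable $I$ with $y_\alpha\notin V_\beta$ for $\alpha<\beta$ in $I$. Then $\{y_\alpha,\ \alpha\in I\}$ is not separable. □

Following Tkachenko [**11**], call a subset $S$ of a space *weakly separated* if there are $W_z\in\mathcal N(z)$, $z\in S$, such that $z\notin W_{z'}$ or $z'\notin W_z$ whenever $z\ne z'$.

5.5 COROLLARY. *Assume $\mathfrak t=\mathfrak s$. Let $\mathcal C$ be a class of sequential spaces closed under finite products. Then all pairs of members of $\mathcal C$ are epi/hypo-compact if and only if no member has a weakly separated subset of cardinality $\mathfrak s$.*

PROOF. If $Z$ has such a subset, apply Theorem 5.3(i) to the crosses $(z,z,W_z,W_z)$ in $Z\times Z$. Conversely, the points $(x_\alpha,y_\alpha)$ of Theorem 5.3(ii) are distinct, and they are weakly separated in $X\times Y$ by the sets $U_\alpha\times V_\alpha$. □

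5.6 EXAMPLE. The Sorgenfrey line $S$ is first countable, hereditarily Lindelöf and hereditarily separable. It is weakly separated by the sets $[z,z+1)$. By Theorem 5.3(i), which needs no assumption on $\mathfrak t$, the pair $(S,S)$ is not epi/hypo-compact. Thus the countable networks cannot be omitted from Corollary 5.4.

The metrizable case shows that neither cardinal in Theorem 4.1 can be increased.

5.7 THEOREM. *Suppose $Y$ is metrizable, and write $d(\cdot)$ for density.*

(i) *If $X$ is metrizable, then $(X,Y)$ is epi/hypo-compact if and only if $d(X)<\mathfrak s$ and $d(Y)<\mathfrak s$.*

(ii) *The pair $(X,Y)$ is epi/hypo-compact for every epi-compact $X$ if and only if $d(Y)<\mathfrak h$. If $d(Y)\ge\mathfrak h$, compactness fails for a countable Hausdorff space $X$.*

PROOF. Weight and density agree for metrizable spaces, so both conditions are sufficient by Theorem 4.1.

For necessity, let $\kappa$ be $\mathfrak s$ or $\mathfrak h$. A metric space of density at least $\kappa$ has a discrete subspace of cardinality $\kappa$. Indeed, choose a maximal $1/n$-separated set for each $n$. The union of these sets is dense and $\kappa$ has uncountable cofinality, so one of them has at least $\kappa$ points.

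In (i) we may suppose by symmetry that $d(X)\ge\mathfrak s$. Take points $x_\alpha$ and $U_\alpha\in\mathcal N(x_\alpha)$, $\alpha<\mathfrak s$, with $x_\beta\notin U_\alpha$ for $\beta\ne\alpha$. Theorem 5.3(i) applies to the crosses $(x_\alpha,y,U_\alpha,Y)$, for any fixed $y$. This implication is essentially [**12**, Corollary 2.4].

In (ii) suppose $d(Y)\ge\mathfrak h$. Take points $y_\alpha$ and $V_\alpha\in\mathcal N(y_\alpha)$, $\alpha<\mathfrak h$, with $y_\beta\notin V_\alpha$ for $\beta\ne\alpha$. Let $X$, $x_0$ and $K_\nu^\alpha$ be as in Lemma A.2. Being countable, $X$ is epi-compact. Put $F_\nu(u,y_\alpha)=1$ for $u\notin K_\nu^\alpha$, and let $F_\nu$ vanish at all other points. Given $A$, choose $\alpha$ as in that lemma. From $x_0\notin\operatorname{Li}_AK_\nu^\alpha$ we get $l_e^A(x_0,y_\alpha)=1$. Since $F_\nu=0$ on $K_\nu^\alpha\times V_\alpha$ and $x_0\in\operatorname{Ls}_AK_\nu^\alpha$, we get $l_h^A(x_0,y_\alpha)=0$. □

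**6. Two weak topologies.** Corollary 4.2 allows one factor to carry a weak topology. In infinite dimensions the two factors cannot both do so, even when the variables are separated.

6.1 THEOREM. *Let each of $X$ and $Y$ be an infinite-dimensional Banach space with its weak topology, or an infinite-dimensional dual Banach space with its weak\* topology. There are convex functions $f_\nu\colon X\to R$ and $g_\nu\colon Y\to R$, each Lipschitz for the norm and lower semicontinuous for the given topology, such that $F_\nu(u,v)=f_\nu(u)-g_\nu(v)$ satisfies*
$$l_e^A(0,0)=+\infty\quad\text{and}\quad l_h^A(0,0)=-\infty\qquad\text{for every }A.$$

The Lipschitz constants depend on $\nu$. We first construct concave functions whose suprema over neighborhoods of $0$ can be estimated from both sides, along any subsequence. We then compose them with two convex functions of a real variable that dominate each other in turn.

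PROOF. *Step* 1. Let $X'$ be the dual of $X$ in the weak case, and the predual in the weak* case. There are norm-bounded sequences $e_j\in X$ and $e_j'\in X'$ with $\langle e_i',e_j\rangle=\delta_{ij}$. To obtain them, take a normalized basic sequence in $X$, or in the predual, and extend its coefficient functionals by the Hahn–Banach theorem. Write $u_j=\langle e_j',u\rangle$ and put

$$h_\nu(u)=u_\nu-3^\nu\sum_{j<\nu}|u_j|-\frac12\sup_{j>\nu}|u_j|.\tag{6.2}$$

This function is finite, concave, Lipschitz for the norm, and upper semicontinuous for the given topology. For any $A=\{\nu_1<\nu_2<\cdots\}$ we claim the following.

(6.3) There is $U_A\in\mathcal N(0)$ on which $h_{\nu_i}\le3^i$ for all $i$.

(6.4) For every $U\in\mathcal N(0)$ and every sufficiently large integer $N$, there are $u\in U$ and $i$ with $N<i\le2N$ such that $h_{\nu_i}(u)\ge N$.

For (6.3), let $a=\sum_l3^{-l}e'_{\nu_l}\in X'$. Since $i\le\nu_i$ and $\sum_{l>i}3^{i-l}=\frac12$,
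$$3^i\langle a,u\rangle=u_{\nu_i}+\sum_{l<i}3^{i-l}u_{\nu_l}+\sum_{l>i}3^{i-l}u_{\nu_l}\ \ge\ h_{\nu_i}(u).$$
So $U_A=\{u:\langle a,u\rangle<1\}$ will do.

For (6.4) we use the pigeonhole argument of Siegel's lemma. Choose $a_1,\dots,a_n\in X'$ such that $U$ contains every $u$ with $\max_r|\langle a_r,u\rangle|\le1$. Choose a positive integer $K$ bounding all the numbers $|\langle a_r,e_j\rangle|$. The map $(a_1,\dots,a_n)$ sends the $2^N$ vectors
$$\sum_{i\in s}e_{\nu_i},\qquad s\subset\{N+1,\dots,2N\},$$
into $[-KN,KN]^n$. This cube is the union of $(4KN^2)^n$ cubes of side $1/(2N)$. For large $N$ we have $2^N>(4KN^2)^n$, so two of the vectors are sent into the same small cube.

Their difference $z$ satisfies $\pm2Nz\in U$. Its coordinates $z_j$ belong to $\{-1,0,1\}$ and are not all zero. Changing the sign if necessary, we may assume that the first nonzero one is $z_{\nu_i}=1$, where $N<i\le2N$. Then $h_{\nu_i}(2Nz)\ge2N-N=N$.

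In the same way we obtain functions $k_\nu$ on $Y$ and neighborhoods $V_A$ with the properties (6.3) and (6.4).

*Step* 2. Define $N_1=1$ and $N_{m+1}=2\cdot9^{N_m}$. For $t\in R$ put
$$\theta_m(t)=4^{-m}\max\Big(0,\,1-\frac t{N_{m+1}}\Big),\qquad\varphi=\sup_{m\text{ odd}}\theta_m,\qquad\psi=\sup_{m\text{ even}}\theta_m .$$
The functions $\varphi$ and $\psi$ are finite, convex, nonincreasing and Lipschitz. If $s\le9^{N_m}$, then $\theta_m(s)\ge2\cdot4^{-m-1}$. If $t\ge N_m$, then $\theta_j(t)=0$ for $j<m$, and $\theta_j(t)\le4^{-m-1}$ for $j>m$. Consequently, for $s\le9^{N_m}$ and $t\ge N_m$,

$$
\begin{aligned}
\varphi(s)-\psi(t)&\ge4^{-m-1}&&\text{if $m$ is odd},\\
\psi(s)-\varphi(t)&\ge4^{-m-1}&&\text{if $m$ is even}.
\end{aligned}\tag{6.5}
$$

Set $f_\nu=8^\nu\,\varphi\circ h_\nu$ and $g_\nu=8^\nu\,\psi\circ k_\nu$. These functions are convex, Lipschitz and lower semicontinuous, by the properties just listed and those of $h_\nu$ and $k_\nu$.

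*Step* 3. Fix $A=\{\nu_1<\nu_2<\cdots\}$, and let $V$ be any neighborhood of $0$ in $Y$. For every large odd $m$, (6.4) gives $v\in V$ and $i$ with $N_m<i\le2N_m$ and $k_{\nu_i}(v)\ge N_m$. On $U_A$ we have $h_{\nu_i}\le3^i\le9^{N_m}$. Since $\nu_i\ge i\ge m+1$, (6.5) yields
$$\inf_{u\in U_A}F_{\nu_i}(u,v)\ge8^{m+1}4^{-m-1}=2^{m+1}.$$
The indices $\nu_i$ tend to infinity with $m$, and $U_A$ does not depend on $V$. Hence $l_e^A(0,0)=+\infty$.

Now let $U$ be any neighborhood of $0$ in $X$. For every large even $m$, there are $u\in U$ and $i$ with $N_m<i\le2N_m$ and $h_{\nu_i}(u)\ge N_m$. On $V_A$ we have $k_{\nu_i}\le9^{N_m}$, so
$$\sup_{v\in V_A}F_{\nu_i}(u,v)\le-2^{m+1}.$$
Hence $l_h^A(0,0)=-\infty$. □

For separable Banach spaces both weak topologies have countable networks. So the hypothesis that $Y$ be sequential cannot be omitted from Corollary 5.4 either. For the usual topologies we now have a complete answer.

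6.6 COROLLARY. *Let each of $X$ and $Y$ be a separable Banach space with its norm or weak topology, or the dual of a separable Banach space with its weak\* or bounded weak\* topology. Then $(X,Y)$ fails to be epi/hypo-compact if and only if both spaces are infinite-dimensional and each carries a weak or weak\* topology.*

PROOF. Failure in that case is Theorem 6.1. In every other case, one factor is separable metrizable or carries a bounded weak* topology, so it has $\iota=\aleph_0$. The other factor is epi-compact by Proposition 2.5(ii). Theorem 4.1(i) and Proposition 2.5(i) complete the proof. □

**Appendix.** We collect the facts about diagonalization used above. The first lemma is standard; compare [**5**, **8**].

A.1 LEMMA. (i) *On an epi-compact space, any family of fewer than $\mathfrak h$ sequences of functions epi-converges along a common $A$.*

(ii) *Any family of fewer than $\mathfrak s$ sequences in $\bar R$ converges along a common $A$.*

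PROOF. If $B\subset^*A$, then $\operatorname{li}^A\le\operatorname{li}^B\le\operatorname{ls}^B\le\operatorname{ls}^A$. So on an epi-compact space, the sets along which a given sequence epi-converges form a dense open family. This gives (i).

For (ii), choose $A$ split by none of the sets $\{\nu:a_\nu<r\}$, where $(a_\nu)$ is one of the given sequences and $r$ is rational. No rational then lies strictly between $\liminf_Aa_\nu$ and $\limsup_Aa_\nu$. □

The second lemma shows that (i) fails for $\mathfrak h$ sequences, even on a countable space. For sequences of points in sequentially compact spaces, the corresponding failure is due to Simon [**10**]; see also [**8**].

A.2 LEMMA. *There are a countable Hausdorff space $X$, a point $x_0\in X$, and sets $K_\nu^\alpha\subset X$ for $\alpha<\mathfrak h$ and $\nu\in\mathbb N$, with the following property. For every $A$ there is $\alpha$ such that $x_0\in\operatorname{Ls}_AK_\nu^\alpha\setminus\operatorname{Li}_AK_\nu^\alpha$.*

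PROOF. We use the base matrix theorem of Balcar, Pelant and Simon [**4**]; see also [**5**, §6]. It provides infinite maximal almost disjoint families $\mathcal A_\alpha$, $\alpha<\mathfrak h$, of infinite subsets of $\mathbb N$, with two properties. For $\alpha<\beta$, each member of $\mathcal A_\beta$ is almost contained in a member of $\mathcal A_\alpha$. Every infinite set almost contains a member of some $\mathcal A_\alpha$.

By maximality, each member of $\mathcal A_\alpha$ almost contains a member of $\mathcal A_\beta$ when $\alpha<\beta$. Let $\mathcal J_\alpha$ be the ideal of sets almost contained in a finite union of members of $\mathcal A_\alpha$. It contains the finite sets and does not contain $\mathbb N$.

Since $\mathfrak h\le2^{\aleph_0}$, the Hewitt–Marczewski–Pondiczery theorem gives a countable dense subset $Z$ of the product $\mathbb N^{\mathfrak h}$. Let $X=Z\cup\{x_0\}$, where $x_0$ is a new point. Declare the points of $Z$ isolated, and take as basic neighborhoods of $x_0$ the sets

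$$\{x_0\}\cup\{z\in Z: z(\beta)\notin J_\beta\text{ for all }\beta\in E\},\tag{A.3}$$

where $E\subset\mathfrak h$ is finite and $J_\beta\in\mathcal J_\beta$. Each $z\in Z$ lies outside one of these sets, so $X$ is Hausdorff. Put $K_\nu^\alpha=\{z\in Z:z(\alpha)=\nu\}$.

Given $A$, divide it into infinitely many infinite pieces. As $\mathfrak h$ has uncountable cofinality, there is one $\alpha$ such that every piece almost contains a member of $\mathcal A_\alpha$. These members are distinct, so $A\notin\mathcal J_\alpha$. On the other hand, $A$ has an infinite subset $J\in\mathcal J_\alpha$.

The neighborhood (A.3) with $E=\{\alpha\}$ and $J_\alpha=J$ misses $K_\nu^\alpha$ for all $\nu\in J$. Thus $x_0\notin\operatorname{Li}_AK_\nu^\alpha$.

Finally consider any neighborhood (A.3), where we may assume $\alpha\in E$. For each of the infinitely many $\nu\in A\setminus J_\alpha$, the density of $Z$ gives $z\in Z$ with $z(\alpha)=\nu$ and $z(\beta)\notin J_\beta$ for all $\beta\in E$. Thus $x_0\in\operatorname{Ls}_AK_\nu^\alpha$. □
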